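# A Coefficient-Free Energy Bound for Damped Motion in Semialgebraic Potentials, with Application to Mode Switching Multi-Agent Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the energy that a bounded force can store in a fully damped mechanical system over an unlimited time. We prove that if the potential is $C^1$ and semialgebraic and the motion stays in a ball of radius $R$, then a force of size $D$ raises the energy by at most $C(RD+mD^2/\mu^2)$, where $m$ is the mass and $\mu$ the viscous damping. The constant $C$ depends on the dimension and the algebraic form of the potential, but not on its coefficients. No convexity, Hessian bound or constraint qualification is needed. Consequently, a nonnegative potential of this class with compact sublevel sets keeps the energy bounded under all bounded inputs exactly when it grows superlinearly. We then treat teams that execute recurrent temporal logic tasks by switching leaders. When the adaptive gains are reset at every switch, we obtain collision and connectivity margins, input bounds and service deadlines that hold uniformly in time.

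## I. INTRODUCTION

Artificial potentials with damping are a standard way to keep robots safe [4]. The potential blows up at collisions and connectivity breaks, and the energy does not increase, so the system keeps a distance from both. Multi-agent schemes for linear temporal logic (LTL) tasks apply such an argument repeatedly: a leader takes the team to its next goal, and then another leader takes over [1]–[3].

The argument covers one goal at a time. Every change of goal can add energy, as can every disturbance, and a recurrent task changes goals infinitely often. If these additions accumulate, the safety margins can tend to zero and the inputs can become unbounded. For first-order systems, bounded inputs can be handled by comparing them with the gradient of the potential [5], [6]. With inertia this comparison fails, since an oscillating system need not move downhill.

The usual remedy is to add to the energy a cross term $w(x)^\top Mv$, as in the virial theorem and in [7]. The known choices of $w$ restrict the potential $U$. The choice $w=x$ needs $x^\top\nabla U$ to dominate $U$ [8]. The construction of Herzog and Mattingly for singular potentials needs $\|\nabla^2U\|/\|\nabla U\|^2\to0$ at high energy [9], and [10] uses the particular structure of Coulomb forces. Alternatively, the controller can be redesigned to track a reference velocity, as in [11]. Collision and connectivity barriers, however, push against each other, and the safe set they define can have cusps (Section V-C).

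In this paper we show that a suitable $w$ exists for every $C^1$ semialgebraic potential, at all energy levels outside a set of controlled measure (Theorem 1). For systems that are damped in every degree of freedom, this gives the following.

- In a bounded region, the energy gained from a bounded force has a bound that is independent of time, of the initial state and of the coefficients of $U$ (Theorem 2). This is the main result.
- For nonnegative potentials with compact sublevel sets, superlinear growth is necessary and sufficient for bounded inputs to give bounded energy (Corollary 1).
- For nonnegative potentials of at least quadratic growth, or on a bounded domain, excess energy decays exponentially (Theorem 3).

The starting point of this work is the scheme of Verginis and Dimarogonas [1], whose bounds are proved for a single mode. We show that its adaptation law slows a moving team down without limit when the friction bound is bounded away from zero (Proposition 2). Resetting the adaptive gains at each switch gives uniform margins, bounded inputs and a bounded time between services (Theorem 4).

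Theorem 1 has several precursors. It strengthens, for semialgebraic functions, the measure estimate on near-critical values due to Yomdin [12]. Lipschitz vector fields adapted to a function appear in the stratification theory of Mostowski and Parusiński [13], [14]. Palamodov [15] used vector fields from algebraic geometry to study the instability of equilibria. Our proof combines semialgebraic choice with the finiteness principle of Fefferman and Shvartsman [16]. To our knowledge, the resulting energy bound is new even for polynomial potentials.

Section II collects the tools and Section III states the problem. Section IV contains the results and proofs, Section V gives examples, and Section VI lists open questions.

## II. Notation and Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $|Z|$ for the Lebesgue measure of $Z\subset\mathbb R$. The average of a function over a time interval is denoted by $\langle\cdot\rangle$. Inside proofs, $C$ is a positive constant that may change from line to line.

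### B. Semialgebraic Sets

A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is. We use the following standard facts [17], [18].

- **(S1)** A set defined from semialgebraic sets by Boolean operations and quantifiers over real variables is semialgebraic. In particular, derivatives of semialgebraic maps are semialgebraic.
- **(S2)** If $A\subset\mathbb R^q\times\mathbb R^s$ is semialgebraic, there is a semialgebraic map that selects a point in each nonempty fiber $A_p$.
- **(S3)** If $s=1$, each fiber is a finite union of points and intervals, whose number is bounded independently of $p$.
- **(S4)** A semialgebraic function of one variable is analytic outside a finite set. Near infinity it has a Puiseux expansion, which can be differentiated term by term.

**Definition 1.** A *semialgebraic family of potentials* is a collection of $C^1$ functions $U_p:\Omega_p\to\mathbb R$ on open sets $\Omega_p\subset\mathbb R^d$, indexed by $p$ in a semialgebraic set, such that $(p,x)\mapsto U_p(x)$ is semialgebraic.

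For example, all polynomials of degree at most $k$ in $d$ variables form one family. So do all rational functions of degree at most $k$, each taken where its denominator is nonzero.

### C. Lipschitz Selections

**Proposition 1** ([16, Theorem 1.1])**.** For each $d$ there is $\gamma\ge1$ with the following property. Let $X$ be a metric space, and let $\mathcal F(x)\subset\mathbb R^d$ be nonempty, compact and convex for each $x\in X$. Suppose that on every subset of $X$ with at most $2^d$ points there is a $1$-Lipschitz map $w$ with $w(x)\in\mathcal F(x)$. Then there is a $\gamma$-Lipschitz map $w$ on $X$ with $w(x)\in\mathcal F(x)$ for all $x$.

## III. Problem Formulation

We adopt the model of [1]. There are $N>1$ spherical agents in $\mathbb R^n$, with centers $x_i$, radii $r_i$, sensing radii $d_{\text{con},i}$ and dynamics

$$\dot x_i=v_i,\qquad B_i\dot v_i+f_i(x_i,v_i)+g_i=u_i. \tag{1}$$

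The matrices $B_i$ are symmetric and positive definite, and the gravity vectors $g_i$ are known.

**Assumption 1.** Each $f_i$ is continuous and $\|f_i(x_i,v_i)\|\le a_i\bar f_i(x_i)\|v_i\|$, where $a_i>0$ is unknown and $\bar f_i\ge0$ is known and continuous.

Let $\mathcal E_0$ be the set of links to be maintained. Define the margins

$$\iota_{ij}=\|x_i-x_j\|^2-(r_i+r_j)^2,\qquad \eta_{ij}=\min\{d_{\text{con},i},d_{\text{con},j}\}^2-\|x_i-x_j\|^2 .$$

The safe set $\Omega\subset\mathbb R^{Nn}$ is given by $\iota_{ij}>0$ for all $i<j$ and $\eta_{ij}>0$ for all $(i,j)\in\mathcal E_0$.

**Assumption 2.** The graph with edge set $\mathcal E_0$ is connected, and $x(0)\in\Omega$.

The barrier potential of [1] is

$$U(x)=\sum_{i<j}\frac{\mu_{\text{col},ij}}{\beta_{\text{col},ij}(\iota_{ij})}+\sum_{(i,j)\in\mathcal E_0}\frac{\mu_{\text{con},ij}}{\beta_{\text{con},ij}(\eta_{ij})}. \tag{2}$$

Each $\beta$ is $C^1$ and vanishes at $0$. It is a strictly increasing polynomial up to a threshold and is constant afterwards. Once $N$, $n$ and a bound on the degrees are fixed, the potentials (2) form a semialgebraic family. The control and adaptation laws are

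$$u_i=-\nabla_{x_i}U-\mathsf{md}_i\,\mu_{c,i}(x_i-c)+g_i-(\hat a_i\bar f_i(x_i)+\mu_i)v_i,\qquad \dot{\hat a}_i=\mu_{a,i}\bar f_i(x_i)\|v_i\|^2. \tag{3}$$

All gains are positive. Exactly one agent is active, meaning $\mathsf{md}_i=1$, and $c$ is its current goal. The other agents have $\mathsf{md}_i=0$.

Each agent has a *plan*, computed from its LTL formula as in [1]. This is an infinite sequence of goals in a finite set $\Pi\subset\mathbb R^n$, together with services whose provision in that order satisfies the formula. The agents become active in cyclic order. The active agent $j$ provides its services at the first time when $\|x_j-c\|\le\varepsilon$, and the next mode starts immediately. We fix $0<\varepsilon<\min_i r_i$ so that

$$\delta:=\min\{\|c-c'\|: c,c'\in\Pi,\ c\ne c'\}-2\varepsilon>0 .$$

**Assumption 3.** For at least one agent, called the *moving agent*, consecutive goals are always distinct.

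The closed loop is an instance of the forced Euler–Lagrange system

$$\dot x=v,\qquad \frac{d}{dt}\big(M(x)v\big)=\tfrac12\nabla_x\big(v^\top M(x)v\big)-\nabla U(x)+F(t). \tag{4}$$

A *motion* is a curve in the domain of $U$, with locally absolutely continuous velocity, that satisfies (4) almost everywhere for a locally integrable $F$. Uniqueness of motions is never used. The energy $E=U(x)+\frac12v^\top M(x)v$ satisfies $\dot E=v^\top F$.

**Assumption 4.** The matrix $M$ is $C^1$, symmetric and positive definite. For some $m>0$ and all $x,v$,

$$\|M(x)\|\le m,\qquad \|x\|\,\|\nabla_x(v^\top M(x)v)\|\le m\|v\|^2 .$$

These bounds hold for constant $M$, and for any $M$ that is $C^1$ on the closure of a bounded domain.

**Assumption 5.** The force is $F=\xi-h$, where the input $\xi(t)$ and the friction $h(t)$ satisfy

$$\|\xi\|\le D,\qquad v^\top h\ge\mu\|v\|^2,\qquad \|h\|\le\bar\mu\|v\|$$

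for constants $D\ge0$ and $0<\mu\le\bar\mu$.

**Problem 1.** Under Assumptions 4–5, bound the energy that (4) can gain, uniformly in time and over a semialgebraic family of potentials. Under Assumptions 1–3, execute all plans with safety margins, input bounds and times between services that are uniform over the infinite horizon.

## IV. Main Results

The solution has three parts: (i) a Lipschitz vector field that crosses the level sets of $U$; (ii) energy bounds for (4); and (iii) a switching strategy for the team.

### A. Construction of the Vector Field

We first show that a semialgebraic function can change at an exponential rate only on a short set.

**Lemma 1.** Let $g(p,e)$ be a semialgebraic real function on a subset of $\mathbb R^q\times\mathbb R$. There is $C$ such that, for all $p$ and all $\lambda>0$, the function $g_p=g(p,\cdot)$ is differentiable and satisfies $\lambda|g_p'|\le|g_p|$ on its domain, except on a set of measure at most $C\lambda$.

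*Proof.* Let $X$ be the open set of points near which $g_p$ is defined and $C^1$, and at which $0<|g_p|<\lambda|g_p'|$. By (S3) and (S4), the exceptional set differs from $X$ by finitely many points. By (S1) and (S3), $X$ consists of at most $k$ intervals, with $k$ independent of $(p,\lambda)$.

The graph of $g$ is described by the signs of finitely many polynomials. Fix $p$, and let $Q(e,y)$ be the product of those that do not vanish identically in $(e,y)$. The graph of $g_p$ has empty interior, so $Q(e,g_p(e))=0$. After enlarging $k$, independently of $p$, we can write $Q=\sum_{j=0}^kq_j(e)y^j\not\equiv0$ with $\deg q_j\le k$.

Let $I\subset X$ be a bounded interval. The real parts of the complex roots of the nonzero $q_j$ cut $I$ into at most $(k+1)^2$ pieces. Let $I'$ be the middle third of the longest piece. Then $|I'|\ge|I|/(3(k+1)^2)$, and every root is at distance at least $|I'|$ from $I'$. Hence each nonzero $|q_j|$ is positive on $I'$ and varies there by a factor of at most $2^k$.

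Fix $e'\in I'$. At each $e\in I'$, the nonzero terms $q_j(e)g_p(e)^j$ sum to zero. The largest in absolute value is therefore at most $k$ times the second largest. If their indices are $i\ne j$, then

$$\left|\log|g_p(e)|-\frac{\log|q_j(e')/q_i(e')|}{i-j}\right|\le\log(k4^k).$$

There are at most $(k+1)^2/2$ unordered pairs $\{i,j\}$. So the image of $I'$ under $\log|g_p|$ has measure at most $(k+1)^2\log(k4^k)$. On the other hand, the derivative of $\log|g_p|$ is continuous and exceeds $1/\lambda$ in absolute value, so this image has length at least $|I'|/\lambda$. It follows that $|X|\le3k(k+1)^4\log(k4^k)\,\lambda$. ∎

**Theorem 1.** For every semialgebraic family of potentials there are a constant $C_0$ and sets $Z(p,\rho)\subset\mathbb R$, $\rho>0$, with the following properties.

(a) The relation $e\in Z(p,\rho)$ is semialgebraic in $(p,\rho,e)$. The set $Z(p,\rho)$ is bounded, increases with $\rho$, and satisfies $|Z(p,\rho)|\le C_0\rho$.

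(b) For every $e\notin Z(p,\rho)$ there is a $1$-Lipschitz map $w:\Omega_p\to\mathbb R^d$ such that

$$\|w(x)\|\le\|x\|,\qquad w(x)^\top\nabla U_p(x)\ge\rho-|e-U_p(x)|\qquad\text{for all }x\in\Omega_p. \tag{5}$$

*Proof.* Let $s=2^d$ and $\lambda>0$. Call a tuple $(y_1,\dots,y_s)\in\Omega_p^s$ an *obstruction at level $e$* if there are no vectors $w_1,\dots,w_s$ such that, for all $i,j$,

$$\|w_i\|\le\|y_i\|,\qquad\|w_i-w_j\|\le\|y_i-y_j\|,\qquad w_i^\top\nabla U_p(y_i)\ge\lambda-|e-U_p(y_i)|. \tag{6}$$

Let $O(p,\lambda)$ be the set of levels that have an obstruction. It increases with $\lambda$, and by (S1) it is semialgebraic jointly in $(p,\lambda,e)$. By (S2) there are semialgebraic maps $y_i(p,\lambda,e)$ that give an obstruction whenever $e\in O(p,\lambda)$.

The idea is that the velocity of this tuple, as $e$ varies, solves (6). Apply Lemma 1, with parameter $(p,\lambda)$, to the following finitely many functions of $e$:

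- the coordinates of $y_i$;
- the coordinates of $y_i-y_j$;
- the functions $e-U_p(y_i)$.

Outside a subset of $O(p,\lambda)$ of measure at most $C\lambda$, each of these functions $g$ is differentiable and satisfies $\lambda|g'|\le|g|$. The constant $C$ depends only on the family.

Suppose that $O(p,\lambda)$ has a point $e$ outside this subset, and put $w_i=\lambda\,\partial y_i/\partial e$. The first two groups of functions give the first two inequalities of (6). The third group gives

$$|\lambda-w_i^\top\nabla U_p(y_i)|\le|e-U_p(y_i)|,$$

which implies the last inequality. Thus the selected tuple is not an obstruction, a contradiction. Therefore $|O(p,\lambda)|\le C\lambda$, and $O(p,\lambda)$ is bounded by (S3).

Define $Z(p,\rho)=O(p,\gamma\rho)$, with $\gamma$ from Proposition 1. This proves (a). If $e\notin Z(p,\rho)$, the compact convex sets

$$\mathcal F(x)=\{w:\ \|w\|\le\|x\|,\ \ w^\top\nabla U_p(x)\ge\gamma\rho-|e-U_p(x)|\}$$

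are nonempty and satisfy the hypothesis of Proposition 1 on $\Omega_p$, with the Euclidean distance. Dividing the resulting selection by $\gamma\ge1$ gives (b). ∎

### B. Energy Bounds

From now on $U=U_p$, and we write $Z(\rho)$ for $Z(p,\rho)$. The next lemma says that, under moderate forces, a motion cannot remain slow for long near a level outside $Z(\rho)$.

**Lemma 2.** Let Assumption 4 hold, let $e\notin Z(\rho)$, and let $w$ be as in (5). Along every motion, $G=w(x)^\top M(x)v$ satisfies $|G|\le m\|x\|\|v\|$ and, almost everywhere,

$$\dot G\le-\rho+|E-e|+2m\|v\|^2+\|x\|\|F\|. \tag{7}$$

If $\|x\|\le R$ and $\langle\|v\|^2\rangle\le\nu^2$ on a compact time interval of length $T>0$, then on that interval

$$\rho\le\max|E-e|+4m\nu^2+2R\langle\|F\|\rangle+\frac{8mR\nu}{T}. \tag{8}$$

*Proof.* The bound on $|G|$ follows from (5). The function $t\mapsto w(x(t))$ is locally Lipschitz, and its derivative has norm at most $\|v\|$ almost everywhere. By (4), (5) and Assumption 4,

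$$\dot G\le m\|v\|^2+\tfrac m2\|v\|^2-\rho+|e-U|+\|x\|\|F\|.$$

Since $|e-U|\le|e-E|+\frac m2\|v\|^2$, we obtain (7).

The first and last quarters of the interval contain times $s_0$ and $s_1$ at which $\|v\|\le2\nu$. At these times $|G|\le2mR\nu$. Integrating (7) between them gives

$$(s_1-s_0)\big(\rho-\max|E-e|\big)\le4mR\nu+2m\nu^2T+RT\langle\|F\|\rangle .$$

Since $s_1-s_0\ge T/2$, inequality (8) follows. ∎

**Theorem 2.** For every semialgebraic family of potentials there is a constant $C_*$, depending only on the family, with the following property. Let $U$ belong to the family and let Assumptions 4–5 hold. Then every motion with $\|x\|\le R$ on $[s,t]$ satisfies

$$E(t)-E(s)\le C_*\left(\frac{mD^2}{\mu^2}+\frac{\bar\mu}{\mu}RD\right). \tag{9}$$

In particular, for polynomial or rational potentials, $C_*$ depends only on the dimension and the degree.

*Proof.* By Assumption 5,

$$\dot E\le D\|v\|-\mu\|v\|^2. \tag{10}$$

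The case $D=0$ is immediate. For $D>0$ put

$$\nu=D/\mu,\qquad\Theta_1=m\nu^2,\qquad\Theta_2=R\bar\mu\nu,\qquad\rho=9(\Theta_1+\Theta_2).$$

Suppose that $E(t)-E(s)>(C_0+1)\rho$. The interval $[E(s)+\rho/2,\,E(t)-\rho/2]$ is then longer than $C_0\rho$, so it contains a level $e\notin Z(\rho)$. By continuity, there is a time interval on which $E$ goes from $e-\rho/2$ to $e+\rho/2$ and stays between these values. Let $T$ be its length.

Averaging (10) over this interval gives

$$0<D\langle\|v\|^2\rangle^{1/2}-\mu\langle\|v\|^2\rangle .$$

Hence $\langle\|v\|^2\rangle\le\nu^2$ and $\langle\|F\|\rangle\le D+\bar\mu\nu\le2\bar\mu\nu$. Inequality (10) also gives $\dot E\le D\nu/4$, so $T\ge4\rho/(D\nu)$.

Substituting these estimates in (8), and using $RD\le\Theta_2$, yields

$$\frac\rho2\le4(\Theta_1+\Theta_2)+\frac{2\Theta_1\Theta_2}{\rho}\le\Big(4+\frac1{18}\Big)(\Theta_1+\Theta_2).$$

This contradicts the choice of $\rho$. Thus (9) holds with $C_*=9(C_0+1)$. ∎

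Theorem 2 also settles the case where the position is not known in advance to be bounded.

**Corollary 1.** Let $U\ge0$ be a $C^1$ semialgebraic function on an open set $\Omega$, with compact sublevel sets.

(a) Suppose that $\Omega$ is bounded, or that $U(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ in $\Omega$. Then, under Assumptions 4–5, every motion has bounded energy in forward time.

(b) Otherwise, for every constant $M$ and $h=\mu v$, some bounded input has a motion whose energy tends to infinity.

*Proof.* (a) For each $\theta>0$ there is $C_\theta$ with $\|x\|\le\theta U(x)+C_\theta$ on $\Omega$. Let $E^*$ be the maximum of $E$ on $[0,t]$, and apply (9) with $R=\theta E^*+C_\theta$. If $\theta C_*D\bar\mu/\mu\le1/2$, this bounds $E^*$ independently of $t$.

(b) There is $b$ such that $U(x)\le b\|x\|$ at points of arbitrarily large norm. By (S1) and (S3), such points exist on every sphere $\|x\|=r$ with $r$ large. On each of these spheres $U$ attains a minimum $\varphi(r)\le br$. Select a minimizer $y(r)$ by (S2).

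Since $\|y(r)\|=r$ and $0\le\varphi(r)\le br$, fact (S4) shows that $y'$, $y''$ and $\varphi'$ are bounded for large $r$. The gradient $\nabla U(y(r))$ is radial and $y^\top y'=r$, so $\nabla U(y(r))=\varphi'(r)y(r)/r$. Hence, for large $t$, the curve $x(t)=y(t)$ is a motion for the bounded input $\xi=My''+\mu y'+\nabla U(y)$. It leaves every compact set, so its energy tends to infinity. ∎

For a fixed potential we can also construct a strict Lyapunov function at high energy.

**Theorem 3.** Let $U\ge0$ be $C^1$ and semialgebraic, with $\|x\|^2\le\kappa(1+U(x))$ for some $\kappa$. Let Assumptions 4–5 hold, and let $M\succeq\underline mI$ with $\underline m>0$. There are $c_1,C_1>0$, independent of $D$, such that every motion satisfies

$$E(t)\le4\exp(-c_1t)\,E(0)+C_1(1+D^2),\qquad t\ge0.$$

*Proof.* Let $c_0=1/(4C_0+1)$. For every $s>0$ we have $|Z(2c_0s)|<s$. So some $e\in[s,2s]$ lies outside $Z(2c_0s)$, and hence outside $Z(c_0e)$. The semialgebraic set $\{e>0:e\notin Z(c_0e)\}$ is therefore unbounded. By (S3) it contains a ray $[e_0,\infty)$ with $e_0\ge1$.

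Put $e_l=e_0(1+c_0/4)^l$. For $l\ge1$, let $G_l$ be the function of Lemma 2 for $e=e_l$ and $\rho=c_0e_l$. If $E\in[e_{l-1},e_{l+1}]$, then $|E-e_l|\le c_0e_l/4$ and $E\le5e_l/4$. In that case (7) gives

$$\dot G_l\le-\tfrac{c_0}2E+2m\|v\|^2+\|x\|\|F\|.$$

Let $\chi_l$ be the piecewise linear hat function that equals $1$ at $e_l$ and has support $[e_{l-1},e_{l+1}]$. The sum $\sum_{l\ge1}\chi_l$ is at most $1$, and equals $1$ on $[e_1,\infty)$. Set

$$H=1+E,\qquad G=\sum_{l\ge1}\chi_l(E)G_l .$$

Both $\|x\|$ and $\|v\|$ are at most $C\sqrt H$, so $|G|\le CH$. The slopes of the hat functions at $E$ are at most $C/H$, and $|\dot E|\le\|v\|\|F\|$. Differentiating the factors $\chi_l(E)$ thus contributes at most $C\|x\|\|v\|^2\|F\|/H\le C\|x\|\|F\|$. By Young's inequality and Assumption 5,

$$\dot G\le-\tfrac{c_0}2(E-e_1)+2m\|v\|^2+C\|x\|\|F\|\le-\tfrac{c_0}4H+C(1+\|v\|^2+D^2).$$

By (10), $\dot H\le-\frac\mu2\|v\|^2+\frac{D^2}{2\mu}$. For small $\theta>0$, the function $W=H+\theta G$ therefore satisfies

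$$H/2\le W\le2H,\qquad\dot W\le-c_1W+C(1+D^2).$$

Integration completes the proof. ∎

**Remark 1.** Add to (2) any nonnegative $C^1$ semialgebraic barriers for obstacles and for the boundary of a bounded workspace. Freeze the gains at values $\hat a_i\ge a_i$, and replace the attraction terms in (3) by arbitrary bounded commands and disturbances. Assumptions 4–5 then hold. Theorems 2 and 3 give a uniform safety margin for any number of active agents and any switching signal. They do not assert that goals are reached among obstacles.

### C. Hybrid Control Strategy

We return to the team with unknown $a_i$. Assumption 5 may now fail, so we use Lemma 2 directly.

Let $0=t_0\le t_1\le\cdots$ be the switching times, so that mode $l$ occupies $[t_l,t_{l+1}]$. Put $M=\operatorname{diag}(B_i)$ and $\mu=\min_i\mu_i$. In a mode with active agent $j$ and goal $c$, define

$$V=E+Y,\qquad Y=\frac{\mu_{c,j}}2\|x_j-c\|^2+\sum_i\frac{(\hat a_i-a_i)^2}{2\mu_{a,i}}.$$

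By the *data* we mean $N$, $n$, the degree bound in (2), $\Pi$, $\varepsilon$, and the quantities $B_i$, $a_i$, $\bar f_i$, $d_{\text{con},i}$, $\mu_i$, $\mu_{c,i}$, $\mu_{a,i}$. The data do not include the initial state, the plans, or the gains and coefficients of the barriers.

The next lemma is a quantitative form of [1, Theorem 1]. It rests on the same cancellation of internal forces.

**Lemma 3.** Under Assumptions 1–2, $\dot V\le-\mu\|v\|^2$ within each mode. A mode that starts with $V\le\bar V$ stays in $\Omega$ and ends within a time that depends only on $\bar V$ and the data.

*Proof.* From (1) and (3),

$$\dot V=-\sum_i\big(\mu_i\|v_i\|^2+a_i\bar f_i\|v_i\|^2+v_i^\top f_i\big)\le-\mu\|v\|^2 .$$

The graph is connected, so $V\le\bar V$ bounds all $x_i$, $v_i$ and $\hat a_i$ in terms of $\bar V$ and the data. It also keeps $x$ in a compact subset of $\Omega$. Hence the solution continues until the mode ends, and $\int\|v\|^2dt\le\bar V/\mu$ over the mode.

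Let $S=\sum_iB_iv_i$. Since $\sum_i\nabla_{x_i}U=0$, we have $\|\dot S+\mu_{c,j}(x_j-c)\|\le C\|v\|$. Therefore

$$\frac d{dt}\big[(x_j-c)^\top S\big]\le C\|v\|^2-\frac{\mu_{c,j}}2\|x_j-c\|^2 .$$

The bracket is bounded, and $\|x_j-c\|>\varepsilon$ until the mode ends. Integration bounds the duration. ∎

At each time $t_l$ with $l\ge1$, one agent is within $\varepsilon$ of $\Pi$ and the team is connected. Thus

$$\|x(t_l)\|\le R_0, \tag{11}$$

where $R_0$ depends only on the data. We first show why the adaptive gains should not be carried from one mode to the next.

**Proposition 2.** Let Assumptions 1–3 hold, with $\inf\bar f_i>0$ for the moving agent $i$. If the adaptive gains are never reset, then $t_l\ge c_2l^{3/2}$ for some $c_2>0$ and all $l\ge4N$. In particular, the times between services are unbounded.

*Proof.* By (11), each switch raises $V$ by at most a constant. Hence $V(t_l)\le Cl$ and $\hat a_i(t_l)-\hat a_i(0)\le C\sqrt l$. By time $t_l$ the moving agent has travelled at least $\delta(\lfloor l/N\rfloor-1)\ge\delta l/(2N)$. The adaptation law and the Cauchy–Schwarz inequality give

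$$\hat a_i(t_l)-\hat a_i(0)\ge\mu_{a,i}\,(\inf\bar f_i)\,\frac{\delta^2l^2}{4N^2t_l}.$$

Comparing the two estimates proves the claim. ∎

The following strategy adds a reset to that of [1]. It needs no further messages, since every switch is already announced to the team. We take the announcement to be instantaneous.

> **Algorithm 1: Mode switching with reset**
> 1. Set $\hat a_i\leftarrow0$ for all agents.
> 2. Apply (3) until the active agent $j$ satisfies $\|x_j-c\|\le\varepsilon$.
> 3. Agent $j$ provides its services, advances its plan and announces the switch.
> 4. Activate the next agent in the cyclic order and return to step 1.

**Theorem 4.** Under Assumptions 1–3, every maximal execution of Algorithm 1 is defined for all $t\ge0$, switches finitely often in bounded time, and carries out all plans. Moreover:

(a) $V(t)\le\bar V:=V(0)+\Delta$ for all $t$, where $\Delta$ depends only on the data. Hence

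$$\beta_{\text{col},ij}(\iota_{ij})\ge\mu_{\text{col},ij}/\bar V,\qquad\beta_{\text{con},ij}(\eta_{ij})\ge\mu_{\text{con},ij}/\bar V$$

at all times, and the states, adaptive gains and inputs are bounded.

(b) Each agent completes a step of its plan at least once every $T_*$ time units, where $T_*$ depends only on $\bar V$ and the data.

(c) $\limsup_{t\to\infty}V(t)$ has a bound that depends only on $U$ and the data.

*Proof.* All constants in Steps 1 and 2 depend only on the data. By Lemma 3 every mode ends. By (11) and the reset, $Y\le J$ at the start of each mode $l\ge1$, for a constant $J$. The energy is continuous across switches. Write $E_l=E(t_l)$, and let $Y_l^-$ be the value of $Y$ at the end of mode $l$. Lemma 3 gives, for $l\ge1$,

$$E_{l+1}+Y_l^-+\mu\int_{t_l}^{t_{l+1}}\|v\|^2dt\le E_l+J, \tag{12}$$

and $V\le E_l+J$ throughout mode $l$. Put $L=2N$ and $J_1=LJ+1$. We claim that there is a constant $\rho$ such that, for all $l\ge1$,

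$$E_{l+L}\ge E_l-1\quad\Longrightarrow\quad[E_l-J_1,\,E_l+J_1]\subset Z(\rho). \tag{13}$$

*Step 1: a slow time interval.* Suppose that $E_{l+L}\ge E_l-1$, and consider the block of modes $l,\dots,l+L-1$. Summing (12) gives

$$\sum_{k=l}^{l+L-1}Y_k^-+\mu\int_{t_l}^{t_{l+L}}\|v\|^2dt\le J_1. \tag{14}$$

Since $E_{k+1}\le E_k+J$, we also have $|E_k-E_l|\le J_1$ for all $k$ in the block. In each mode, $\hat a_i$ is nondecreasing from zero. Thus (14) gives $0\le\hat a_i\le a_i+\sqrt{2\mu_{a,i}J_1}$ throughout the block.

The moving agent reaches two consecutive goals in the block, so it travels at least $\delta$. By (14) and the Cauchy–Schwarz inequality, the block lasts at least $\mu\delta^2/J_1$. Some mode $k$ of the block therefore lasts at least $\tau:=\mu\delta^2/(LJ_1)$.

On $[t_k,t_k+\tau]$, inequality (14) gives $\langle\|v\|^2\rangle\le J_1/(\mu\tau)$ and $\int\|v\|dt\le\delta$. Hence $\|x\|\le R_0+\delta$ there. The force in (4) has components

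$$F_i=-\mathsf{md}_i\,\mu_{c,i}(x_i-c)-(\hat a_i\bar f_i+\mu_i)v_i-f_i ,$$

so $\|F\|\le C(1+\|v\|)$ on this interval. It follows that $\langle\|F\|\rangle\le C$ and, from $\dot E=v^\top F$, that $|E-E_l|\le C$.

*Step 2: proof of (13).* Suppose that $|e-E_l|\le J_1$ and $e\notin Z(\rho)$. Apply (8) on $[t_k,t_k+\tau]$. By Step 1, its right-hand side is at most a constant that does not depend on $\rho$. Fixing $\rho$ larger than this constant proves (13).

*Step 3: the bounds on $V$.* Let $z_b=E_{1+bL}$ for $b\ge0$. By (12), $z_{b+1}\le z_b+J_1$, and $V\le z_b+J_1$ throughout the corresponding block. If $z_{b+1}>z_b$, then (13) gives $[z_b,z_{b+1}]\subset Z(\rho)$. These intervals cover $[z_0,\sup_bz_b)$, so

$$\sup_bz_b\le z_0+|Z(\rho)|\le V(0)+C_0\rho .$$

In mode $0$ we have $V\le V(0)$. Thus $V\le\bar V$ with $\Delta=C_0\rho+J_1$.

Next let $\bar z=\sup(Z(\rho)\cup\{0\})$, which is finite by Theorem 1. If $z_b>\bar z$, then (13) gives $z_{b+1}<z_b-1$. Otherwise $z_{b+1}\le\bar z+J_1$. Hence $V\le\bar z+2J_1$ after finitely many blocks.

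*Step 4: conclusion.* The bound $V\le\bar V$ gives the stated margins and confines the state to a compact set on which (3) is continuous. In particular the speeds are bounded. Every block requires a travel of at least $\delta$, so $t_l\to\infty$. This completes (a) and (c).

By Lemma 3, the durations of all modes have a common bound. Each agent is active once in every $N$ modes, which gives (b) and the execution of all plans. ∎

## V. EXAMPLES

### A. Both Terms of the Bound Are Needed

Consider $m\ddot x+\mu\dot x+U'(x)=\xi$ on the line, starting at rest at the origin. For $U=Dx/2$ and $\xi=D$, the motion reaches $x=R$ and gains energy at least $RD/2$.

For $U=m\omega^2x^2/2$ and $\xi=D\cos\omega t$, the motion converges to $(D/\mu\omega)\sin\omega t$, whose energy is $mD^2/(2\mu^2)$. It satisfies $|x|\le2D/(\mu\omega)$, which is below any given $R$ for large $\omega$. Thus, for $\bar\mu=\mu$, the bound (9) is optimal up to its constant.

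### B. Analyticity Is Not Enough

On the open unit disc, in polar coordinates, let

$$\varphi=\frac1{1-r^2},\qquad U=\varphi-\frac{r(3-r^2)}2\sin(\varphi-\theta).$$

This potential is real analytic and differs from the rational barrier $\varphi$ by at most $1$. Consider the spiral $\theta=t$, $r=\sqrt{1-1/t}$, for $t\ge2$. On it $\varphi=\theta$, and

$$\partial_rU=\frac{r(2+r)}{(1+r)^2},\qquad\frac1r\partial_\theta U=\frac{3-r^2}2 .$$

The velocity and acceleration are bounded, so the input $\xi=\ddot x+\dot x+\nabla U$ is bounded. Nevertheless $U(x(t))=t$, and the distance to the boundary tends to zero. Theorem 2 therefore fails if "semialgebraic" is replaced by "real analytic".

### C. Opposing Barriers

Take $r_i=1$ and $d_{\text{con},i}=4$, the values used in the simulation of [1], and let $(1,3)\in\mathcal E_0$. The parallelogram law gives

$$2\iota_{12}+2\iota_{23}+\eta_{13}=\|x_1-2x_2+x_3\|^2 .$$

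When the three agents touch in a straight line, all three margins vanish, and the right-hand side vanishes to second order. No direction increases all three margins to first order. A cross term built from a field that points strictly into the safe set is thus unavailable. Theorem 4 covers this case, and its constant $\Delta$ does not deteriorate as the radii $r_i$ approach these values.

## VI. CONCLUSIONS AND FUTURE WORKS

We proved that, in a bounded region, a bounded force can store only a bounded amount of energy in a fully damped system with a semialgebraic potential, whatever the coefficients of the potential. With a reset of the adaptive gains, the same method gives uniform safety margins and service deadlines for mode switching coordination.

Several questions remain. We have not estimated $C_*$, and a numerical value is needed before the deadlines can be used in design. The results do not cover logarithmic barriers or systems damped in only some directions. We also leave open whether the law of [1], without resets, keeps a uniform margin while it slows down.
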